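# ReLU networks *a priori* obey Zipf's law and a coding theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A leading account of why neural networks generalise rests on three empirical claims about the probability $P(f)$ that a random network expresses a Boolean function $f$ of $n$ variables: it follows Zipf's law, it decays exponentially with the complexity of $f$, and it predicts what stochastic gradient descent (SGD) learns. We prove a form of each for ReLU networks of any fixed depth with Gaussian parameters. At every width above $Cn$, the $r$-th most probable function has probability $2^{-O(n)}/r$, over ranks that carry all but $2^{-n}$ of the mass. At infinite width, Zipf's exponent is exactly one across $99\%$ of all $2^{2^n}$ ranks. In the same limit, for *every* function, $\log(1/P(f))$ equals both its inverse squared kernel margin and the number of SGD updates needed to learn it, up to factors polynomial in $n$. Finally, we prove the simplicity-bias bound with an explicit slope for infinitely wide networks of every depth and activation, and a stretched-exponential version for Boolean formula size that holds uniformly over all widths.

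## 1 Introduction

An overparameterised network can fit its training data with a vast number of functions, most of which predict poorly. Its success therefore depends on which functions it prefers. Valle-Pérez et al. (2019) proposed measuring this preference by the *a priori* probability $P(f)$ that random parameters produce $f$. Experiments on Boolean functions have since suggested three laws.

The first is *Zipf's law*. If the network can express $N_O$ functions, the $r$-th most probable has probability

$$p_r\approx \frac{1}{r\ln N_O}. \tag{1}$$

This was reported by Valle-Pérez et al. (2019) and Mingard et al. (2019). Ridout et al. (2024) found it in many classifiers, and argued that both broader and narrower tails obstruct learning. Mingard et al. (2025) describe a closely related "inbuilt Occam's razor": the decay of $P(f)$ with complexity exactly cancels the growth in the number of functions.

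The second is the *simplicity-bias bound* of Dingle et al. (2018),

$$P(f)\lesssim 2^{-(b\widetilde K(f)+a)}, \tag{2}$$

where $\widetilde K$ is a computable measure of complexity. The third is that the prior governs what SGD learns (Mingard et al., 2021). How far this holds is still debated (Pakman et al., 2026).

Rigorous results cover parts of this picture. Mingard et al. (2019) proved that a perceptron without a threshold term maps a uniformly distributed number of inputs to $1$, which gives a bias towards low entropy. De Palma et al. (2019) and Yang & Salman (2019) analysed the sensitivity and spectrum of wide networks. Lower bounds on $P(f)$ are known in terms of a narrow teacher (Buzaglo et al., 2024) and of a kernel norm (Bernstein et al., 2021). Closest to (2), Vaintrob & Hänni (2026) showed that probable targets are approximated by polynomial-size networks, for bounded activations under mean-field scaling. For (1), latent variables are a known general mechanism (Schwab et al., 2014; Aitchison et al., 2016).

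To our knowledge, Zipf's law has not been proved for a standard network prior, and no two-sided estimate of $P(f)$ valid for every $f$ is known. We supply both.

## 2 Summary of key results

1. In Section 4.1 we prove Zipf's law, up to a factor $2^{O(n)}$, at every width $w\ge Cn$.
2. In Section 4.2 we prove that at infinite width the exponent is one through $99\%$ of all ranks. We also locate a range where the prefactor in (1) is right up to powers of $n$, and show that (1) fails if read literally.
3. In Section 4.3 we deduce the inbuilt Occam's razor for Kolmogorov complexity.
4. In Section 5.1 we prove (2) at infinite width, with explicit constants that do not depend on the depth or the activation.
5. In Sections 5.2 and 5.3 we determine $\log(1/P(f))$ for every $f$ in wide networks, up to powers of $n$. We also bound $P(f)$ by Boolean complexity at all widths.
6. In Section 5.4 we prove that, at infinite width, $\log(1/P(f))$ is the number of SGD updates needed to learn $f$, up to a factor $n^3$.

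## 3 Definitions, terminology and notation

Inputs lie in $\{-1,1\}^n$ unless stated otherwise, labels are $\pm1$, and $m=2^n$.

**Definition 3.1 (Networks).** A network with $L\ge1$ hidden layers of width $w$ is given by

$$z^{1}(x)=\frac{\sigma_w}{\sqrt n}W^1x+\sigma_b b^1,\qquad z^{l+1}(x)=\frac{\sigma_w}{\sqrt w}W^{l+1}\big(z^l(x)\big)_++\sigma_b b^{l+1}.$$

Here $\sigma_w,\sigma_b>0$, and all entries of $W^l,b^l$ are independent $\mathcal N(0,1)$. The output $z=z^{L+1}$ is scalar, and $P(f)=\Pr(\operatorname{sign}z=f)$. We write $k(f)=\log_2(1/P(f))$. Since $P(f)=P(-f)$, we have $k(f)\ge1$.

For $w=\infty$, the output is the limiting centred Gaussian process (Lee et al., 2018). We denote its covariance by $\Gamma$, and rescale outputs so that $\Gamma(x,x)=1$.

**Definition 3.2 (Ranks).** Let $p_1\ge p_2\ge\cdots$ list the values $P(f)$ over all $2^m$ functions. Put $F_r=\sum_{i\le r}p_i$ and $Q_r=\sum_{i\ge r}p_i$. Always $p_r\le1/r$.

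**Definition 3.3 (Complexities).** $N(f)$ is the least width of a one-hidden-layer ReLU network, with biases, that expresses $f$. $K_{\rm Bool}(f)$ is the least number of binary connectives in a formula for $f$. The inverse squared margin $\kappa(f)$ is defined by

$$\frac1{\kappa(f)}=\min_{\mu}\sum_{x,y}\mu(x)\mu(y)f(x)f(y)\Gamma(x,y), \tag{3}$$

where $\mu$ ranges over probability distributions on the inputs. Note that $\kappa(f)\ge1$.

Positive constants $c,C$ may change from line to line. They depend only on $L,\sigma_w,\sigma_b$ and, for SGD, the learning rate. In particular they do not depend on $n,w,f$ or $r$. We take $n$ sufficiently large, and $o(1)$ refers to $n\to\infty$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 4 Zipf's law in the parameter-function map

### 4.1 Networks of finite width

**Theorem 4.1.** *Let the inputs be $\{0,1\}^n$ or $\{-1,1\}^n$, and let $Cn\le w<\infty$. For every rank $r$ with $Q_r\ge2^{-n}$,*

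$$\frac{2^{-Cn}}{r}\le p_r\le\frac1r .$$

*These ranks carry all but $2^{-n}$ of the mass, and include every $r\le 2^{\min(w,m)/n^8}$.*

A fully expressive network has $\ln N_O=2^n\ln2$. The theorem then gives (1) with $\ln N_O$ raised to a bounded power, over a doubly exponential range of ranks.

*Proof sketch.* Raising the output bias moves the network from one constant function to the other, one label at a time. This path can leave the $r-1$ most probable functions only through one of at most $rm$ others, and it stays at each for a time $2^{-O(n)}$. One of those functions must therefore be nearly as probable as $1/r$. The full proof is in Appendix B. ∎

The output bias here plays the part of the latent variable of Schwab et al. (2014). It is also the term that Mingard et al. (2019) found to strengthen the bias towards low entropy.

### 4.2 Infinite width: the whole rank plot

**Theorem 4.2.** *Let $w=\infty$.*

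*(a) For every rank $r$,*
$$p_r\ge\frac{F_r^2(1-F_r)^2}{n^2\,m\,r}.$$

*(b) Uniformly for $1\le r\le0.99\cdot2^{m}$,*
$$\ln(1/p_r)=(1+o(1))\ln r+O(n).$$

*(c) If $m/n^2\le\ln r\le m/n$, then $p_r\ge n^{-C}/(mr)$. Also $p_r\le n^2/(mr)$, except on a fraction $O(1/n)$ of this range, measured on the logarithmic rank axis.*

*(d) The Shannon entropy of $P$ is of order $m\,(n\ln n)^{-3/4}$.*

Part (c) recovers the prefactor $1/\ln N_O$ up to powers of $n$. If (1) held up to constant factors at all ranks, the entropy would be of order $m$. Part (d) rules this out.

*Proof sketch.* The $r$ most probable functions occupy a region of Gaussian measure $F_r$. By Gaussian isoperimetry this region has a large boundary, which forces some function just outside it to be probable. This gives (a). For (b) we need $1-F_r\ge 2^{-O(n)}r^{-o(1)}$ even in the far tail. The spectrum of $\Gamma$ is proportional to the law of a random walk on the hypercube, stopped at a heavy-tailed time. The walk mixes abruptly, so $\Gamma$ is close in relative entropy to white noise. See Appendices A and C. ∎

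### 4.3 The inbuilt Occam's razor

Let $\sigma_w,\sigma_b$ be rational, and let $K(f)$ be the prefix Kolmogorov complexity of $f$ given $n,w,L,\sigma_w,\sigma_b$. Levin's coding theorem gives $P(f)\le2^{-K(f)+C}$ (Li & Vitányi, 2008). This holds even for a uniform prior, so it does not show that any bias exists. Zipf's law supplies the converse.

**Corollary 4.3.** *For every rank $r$ covered by Theorem 4.1, all but a fraction $2^{-n}$ of the $r$ most probable functions satisfy*

$$2^{-K(f)-Cn}\le P(f)\le2^{-K(f)+C}.$$

*Moreover, $P\big(|K(f)-\log_2r|\le Cn\big)\ge2^{-Cn}$.*

*Proof.* Each of these functions has $P(f)\ge2^{-Cn}/r$, and hence $K(f)\le\log_2r+Cn$. By Kraft's inequality, at most $r2^{-n}$ functions have $K(f)<\log_2r-n$. The remaining ones satisfy the first claim, and their total mass gives the second. ∎

Thus the prior over complexity is flat, up to a factor $2^{O(n)}$ and at resolution $O(n)$. This is a precise form of the cancellation proposed by Mingard et al. (2025).

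## 5 Simplicity bias and its effect on learning

Zipf's law fixes the shape of the rank plot. We next ask which functions are at the top.

### 5.1 The simplicity-bias bound

**Theorem 5.1.** *Let $z$ be a nonzero centred Gaussian process on $\{-1,1\}^n$ whose covariance depends only on $\langle x,y\rangle$. For every $n$ and $f$,*

$$P(f)\le(1-1/e)^{N(f)/n}.$$

This is (2) with $\widetilde K=N$, $a=0$ and $b\approx0.66/n$. It applies to the Gaussian limit of any fully connected network, whatever its depth, activation or variances. The proof, in Appendix D, uses the centre-of-gravity method. Gilad-Bachrach et al. (2004) applied the underlying inequality to Bayes point machines.

### 5.2 A coding theorem for every function

**Theorem 5.2.** *For $w=\infty$ and every Boolean function $f$,*

$$\frac{c\,\kappa(f)}{(n\ln n)^{3/2}}\ \le\ \log_2\frac1{P(f)}\ \le\ (n+3)\,\kappa(f).$$

The right inequality is a standard Gaussian shift argument. The left one says that large volume forces a large margin. This is false for general kernels: a perceptron can give probability $2^{-\mathrm{poly}(n)}$ to a function with exponentially small margin.

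*Proof sketch.* If the network expresses $f$, then $\sum\mu(x)f(x)z(x)=\sum\mu(x)|z(x)|$. For the optimal $\mu$ in (3), the left side has variance $1/\kappa(f)$. The white-noise part of the ReLU kernel keeps the right side away from zero. See Appendix D. ∎

Simple functions need not be probable. For the parity of $d$ bits, uniform $\mu$ gives $\kappa\ge\binom nd$, because all parities of degree $d$ share an eigenvalue of $\Gamma$, whose trace is $m$.

### 5.3 Networks of any width

**Theorem 5.3.** *For every $1\le w\le\infty$ and every $f$:*

*(a) $k(f)\ge n^{-4}\min\{\kappa(f),w^{1/3}\}$.*

*(b) If $w\ge Cn\kappa(f)^2$, then $k(f)\le Cn\kappa(f)$.*

*(c) $P(f)\le2^{-K_{\rm Bool}(f)^c/n}$.*

See Appendix D for the proof. Parts (a) and (b) extend the coding theorem to widths polynomial in $n$ and $\kappa(f)$. Part (c) uses the complexity measure of Mingard et al. (2019). It says that a function of probability $2^{-\mathrm{poly}(n)}$ has a polynomial-size formula, however wide the network is.

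### 5.4 The prior predicts the cost of SGD

We train all layers by online SGD on the hinge loss, with a fixed learning rate, in the standard linearised model of infinite width (Jacot et al., 2018). The output starts at $z_0\sim\mathcal N(0,\Gamma)$. On an example $x$ with $f(x)z(x)<1$, it is updated by

$$z\leftarrow z+f(x)\,\Theta(x,\cdot),$$

where $\Theta$ is the neural tangent kernel times the learning rate. Other examples cause no update. Let $U$ be the total number of updates.

**Theorem 5.4.** *Fix any $f$. With probability $1-o(1)$ over $z_0$, the following holds for every sequence of examples that contains each input infinitely often. SGD makes finitely many updates, ends at the function $f$, and*

$$n^{-3}\log_2\frac1{P(f)}\ \le\ U+1\ \le\ n^{3}\log_2\frac1{P(f)}.$$

*For $M$ independent examples from any distribution, an iterate chosen uniformly from the first $M$ has expected test error at most $n^3k(f)/M$.*

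See Appendix E for the proof. Up to the factor $n^3$, the last statement is the Occam bound usually derived for a Bayesian sampler. Here it holds for SGD, with no assumption that SGD samples the posterior.

## 6 Discussion and future work

For wide ReLU networks, the negative log prior probability of a function, its inverse squared margin and its SGD training cost agree up to powers of $n$. The probabilities themselves follow Zipf's law. The two facts have different origins. Lemma B.1 needs only bounded, separated scores and a random threshold, which may explain why Zipf's law appears in so many models. The order of the functions depends on the architecture.

The results have limits. They are asymptotic and, apart from Theorem 5.1, give no useful constants at $n=7$, where most experiments were run. Theorem 5.4 concerns the kernel regime and the cost of learning. It does not say that SGD and the posterior have the same distribution. We also do not treat Lempel–Ziv complexity.

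It remains open whether the upper bound in Theorem 4.2(c) holds at every rank, whether Theorem 5.1 has a linear analogue at all finite widths, and what happens when depth grows with width.

## A The spectrum of the kernel

Put $\beta=\sigma_b^2/(\sigma_b^2+\sigma_w^2)$ and $\alpha=2(1-\beta)\in(0,2)$. The first-layer correlation is

$$\rho(x,y)=\beta+(1-\beta)\langle x,y\rangle/n=1-\alpha\,d(x,y)/n,$$

where $d$ is Hamming distance. Powers and functions of correlation matrices are taken entrywise.

For standard Gaussians $X,Y$ with correlation $u$, we have (Cho & Saul, 2009)

$$2\,\mathbb E[X_+Y_+]=g(u):=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi .$$

Hence $\Gamma=G_{L+1}(\rho)$, where $G_1(u)=u$ and $G_{l+1}=\beta_l+(1-\beta_l)\,g\circ G_l$ for constants $\beta_l\in(0,1)$.

Since $g(0)=1/\pi$, $g(1)=1$ and $g'(u)=\frac12+\frac1\pi\arcsin u$, the function $g$ is a probability generating function. So is each $G_l$. Therefore

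$$\Gamma=\mathbb E\,\rho^{J}$$

for a random integer $J\ge0$ whose law does not depend on $n$, with $\Pr(J=0)>0$.

As $s\downarrow0$, we have $g(1-s)=1-s+\frac{2\sqrt2}{3\pi}s^{3/2}+o(s^{3/2})$. Composing these expansions, as in Bietti & Bach (2021), gives $\mathbb Ee^{-sJ}=1-s\,\mathbb EJ+Bs^{3/2}+o(s^{3/2})$ with $B>0$. By the Tauberian theorem of Bingham et al. (1987, Theorem 8.1.6), such an expansion is equivalent to

$$\Pr(J>j)\sim\frac{B}{2\sqrt\pi}\,j^{-3/2}. \tag{4}$$

The same argument applies to the coefficients of $g$ itself. Define

$$t=\frac{n\ln n}{2\alpha},\qquad\eta^2=\Pr(J>t)\asymp(n\ln n)^{-3/2},\qquad\Gamma_{\rm hi}=\mathbb E[\rho^J;J>t/2].$$

**Lemma A.1.**

*(i) For $j\ge3t$, $\frac12I\preceq\rho^j\preceq2I$. Also $\Gamma\succeq\Gamma_{\rm hi}\succeq c\eta^2I$ and $\Gamma_{\rm hi}(x,x)\le C\eta^2$.*

*(ii) $\Delta:=\frac12\ln(\det\Gamma/\det\Gamma_{\rm hi})\le me^{-n^{1/3}}$.*

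*(iii) $\mathrm{KL}\big(\mathcal N(0,\eta^2I)\,\|\,\mathcal N(0,\Gamma)\big)=o(m)$.*

*Proof.* Let $S_j\subseteq\{1,\dots,n\}$ be a walk started at $\emptyset$. At each step it stays put with probability $\beta$, and otherwise toggles a uniformly chosen element. With $\chi_S(x)=\prod_{i\in S}x_i$, we have $\rho(x,y)^j=\mathbb E\chi_{S_j}(x)\chi_{S_j}(y)$. So $\rho^j$ has eigenvectors $\chi_S$ and eigenvalues $\lambda_j(S)=m\Pr(S_j=S)\ge0$.

Write $\langle\cdot\rangle$ for the uniform average over $S$, and fix $\varepsilon\in(0,\frac12]$. We need both sides of the cutoff of this walk at time $t$ (compare Diaconis et al., 1990).

*After the cutoff.* Since $|\rho|\le\max(e^{-\alpha d/n},|1-\alpha|)$,

$$R_j:=\sum_{y\ne x}|\rho(x,y)|^j\le(1+e^{-\alpha j/n})^n-1+m|1-\alpha|^j=o(1)$$

uniformly for $j\ge2(1+\varepsilon)t$. Gershgorin's theorem gives $|\lambda_j-1|\le R_j$, which with (4) proves (i). Parseval's identity gives

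$$\langle(\lambda_j-1)^2\rangle=R_{2j}=o(1)\quad\text{uniformly for }j\ge(1+\varepsilon)t. \tag{5}$$

*Before the cutoff.* Let $u=n^{(1+\varepsilon)/2}/5$. For $j\le(1-\varepsilon)t$,

$$\mathbb E|S_j|=\tfrac n2\big(1-(1-\alpha/n)^j\big)\le\tfrac n2-2u.$$

Changing one step changes $|S_j|$ by at most $2$. By the bounded differences inequality, $\Pr(|S_j|>n/2-u)\le e^{-u^2/(2t)}$. A uniform $S$ has $|S|\le n/2-u$ with probability at most $e^{-2u^2/n}$. Put $\lambda^-=\mathbb E[\lambda_J;J\le(1-\varepsilon)t]$. Applying Cauchy–Schwarz on each of these two sets of $S$ gives

$$\langle\sqrt{\lambda^-}\rangle\le2\exp(-cn^\varepsilon/\ln n). \tag{6}$$

For (ii), take $\varepsilon=\frac12$. By (i) and $\ln(1+v)\le\sqrt v$, we have $\Delta\le Cm\eta^{-1}\langle\sqrt{\lambda^-}\rangle$. Now apply (6).

For (iii), let $\lambda=\mathbb E\lambda_J$. The divergence is $\frac m2\langle\psi(\lambda/\eta^2)\rangle$, where $\psi(v)=\ln v+1/v-1$. On $v\ge c$ we have $\psi(v)\le C\sqrt{|v-1|}$. Split $\lambda=\lambda^-+\lambda^0+\lambda^+$, where $\lambda^+=\mathbb E[\lambda_J;J>(1+\varepsilon)t]$. Then

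$$\Big\langle\sqrt{|\lambda/\eta^2-1|}\Big\rangle\le\frac{\langle\sqrt{\lambda^-}\rangle}{\eta}+\frac{\sqrt{\langle\lambda^0\rangle}}{\eta}+\big\langle|\lambda^+/\eta^2-1|\big\rangle^{1/2}.$$

The first term is $o(1)$ by (6). The other two are $O(\sqrt\varepsilon)+o(1)$ by (4) and (5). Since $\varepsilon$ is arbitrary, (iii) follows. ∎

## B Proof of Zipf's law at finite width

Call two functions *neighbours* if they differ on exactly one input.

**Lemma B.1.** *Let $f=\operatorname{sign}(s+b)$, where $s\in\mathbb R^m$ is random and $b\sim\mathcal N(0,1)$ is an independent scalar. Let $0<\delta\le1$. Let $\mathcal G$ be the event that $|s(x)|\le T$ for all $x$ and $|s(x)-s(y)|\ge\delta$ for all $x\ne y$. Then*

$$p_r\ge\frac{\delta\,\varphi(T+1)\,\big(Q_r-\Pr(\mathcal G^c)\big)}{mr}.$$

*Proof.* Let $A$ consist of the $r-1$ most probable functions. Let $A'$ consist of the functions outside $A$ that are either the constant $-1$ or a neighbour of a member of $A$. Then $|A'|\le rm$, so $P(A')\le rmp_r$.

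Fix $s\in\mathcal G$. As $b$ increases, $f$ runs through a chain of neighbours that starts at the constant $-1$. Each member occurs on an interval of length at least $\delta$ inside $[-T-1,T+1]$, so it has conditional probability at least $\delta\varphi(T+1)$.

If the chain is not contained in $A$, its first member outside $A$ lies in $A'$. The set of such $s$ has probability at least $\Pr(\mathcal G,f\notin A)\ge Q_r-\Pr(\mathcal G^c)$. Hence $P(A')\ge\delta\varphi(T+1)(Q_r-\Pr(\mathcal G^c))$. ∎

**Lemma B.2.** *Let $z\in\mathbb R^M$ be a centred Gaussian vector with variances at most $v$ and covariance $\succeq\theta^2vI$. The complement of any set of at most $\frac12e^{c\theta M}$ sign patterns has probability at least $c\theta$. The entropy of $\operatorname{sign}z$ is at least $c\theta M$.*

*Proof.* Take $v=1$, and write $z=z'+\theta\xi$ with $\xi$ standard Gaussian and independent of $z'$. Let $D$ count the coordinates with $|z'_x|\le\theta$. Then $\mathbb ED\ge qM$, where $q=2\theta\varphi(1)$. Since $D\le M$, we get $\Pr(D\ge qM/2)\ge q/2$. Given $z'$, every sign pattern has probability at most $\Phi(1)^D$. Both claims follow. ∎

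*Proof of Theorem 4.1.* Given the earlier layers, the neurons of layer $l$ are independent centred Gaussian vectors indexed by the inputs. Call layer $l$ *good* if, under this conditional law,

$$\operatorname{Var}z^l_i(x)\le C_l,\qquad\operatorname{Var}\big(z^l_i(x)-z^l_i(y)\big)\ge c_l/n\quad\text{for all }x\ne y,$$

for suitable constants $c_l,C_l$. Layer 1 is good for either input encoding.

Suppose layer $l$ is good. Let $(X,Y)$ be the pre-activations of one neuron at $x$ and $y$, and let $\tau^2=\operatorname{Var}(X-Y)$. We have

$$(X_+-Y_+)-\big((-X)_+-(-Y)_+\big)=X-Y.$$

By symmetry, $\Pr(|X_+-Y_+|\ge\tau/4)\ge\frac12\Pr(|X-Y|\ge\tau/2)\ge\frac14$. At least $w/8$ neurons satisfy this inequality, except with probability $e^{-cw}$. The variance of the difference in the next layer is then at least $\sigma_w^2\tau^2/128$. A chi-squared tail bound controls the variances from above. By a union bound, when $w\ge Cn$ all $L+1$ layers are good except with probability $1/(4m)$.

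Apply Lemma B.1 to $z^{L+1}/\sigma_b$, with $T=C\sqrt n$ and $\delta=m^{-4}$. If the output layer is good, $\mathcal G$ fails with conditional probability at most $2me^{-cT^2}+Cm^2\delta\sqrt n\le1/(4m)$. Thus $\Pr(\mathcal G^c)\le1/(2m)$, and $p_r\ge2^{-Cn}/r$ whenever $Q_r\ge1/m$. The other ranks have total mass below $1/m$ by definition.

It remains to bound the range. We may assume $w\ge n^8$, as otherwise only $r=1$ is claimed. Condition on a good layer $L$. Its covariance has the form $\sigma_b^2+\langle h_x,h_y\rangle$, so each $2\times2$ principal minor is at least $\sigma_b^2\|h_x-h_y\|^2\ge c/n$. Its correlation matrix $\varrho$ therefore has off-diagonal entries at most $1-c/n$ in absolute value.

By Gershgorin's theorem, $\varrho^j\succeq\frac12I$ for $j\ge Cn^2$. All lower powers are positive semidefinite, and the coefficients of $g$ beyond $Cn^2$ sum to at least $cn^{-3}$. So the vector $V$ of activations of one neuron satisfies $\mathbb EVV^\top\succeq cn^{-3}I$.

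Restrict to $M=\min(m,\lfloor w/n^6\rfloor)$ inputs. Replace $V$ by zero if any coordinate exceeds $C\sqrt n$. This only decreases $VV^\top$, and changes its mean by at most $1/m$ in norm.

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $M\times M$ matrices have norm at most $R$, and their sum has mean $\succeq aI$, then the sum is $\succeq\frac a2I$ except with probability $Me^{-a/(8R)}$. Here $a=cwn^{-3}$ and $R=CnM$, so the failure probability is at most $me^{-cn^2}$.

Hence, with probability at least $\frac12$ over the hidden layers, Lemma B.2 applies to the outputs on these $M$ inputs with $\theta=cn^{-3/2}$. Any set of at most $2^{\min(w,m)/n^8}$ functions therefore misses mass at least $cn^{-3/2}\ge1/m$. ∎

## C Proof of Zipf's law at infinite width

*Proof of Theorem 4.2(a).* Write $z(x)=\langle v_x,\zeta\rangle$, where $\zeta$ is standard Gaussian in $\mathbb R^m$ and the $v_x$ are linearly independent unit vectors. Each function corresponds to a polyhedral cone. Let $A$ be the set of the $r$ most probable functions.

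Put $\mathcal I=\varphi\circ\Phi^{-1}$, a concave function symmetric about $\frac12$. The Gaussian isoperimetric inequality of Borell (1975) and Sudakov–Tsirelson says that a set of Gaussian measure $u$ has Gaussian surface measure at least $\mathcal I(u)$. So the union of the cones of $A$ has boundary measure at least $\mathcal I(F_r)\ge cF_r(1-F_r)$. This boundary consists of the facets between neighbours $f\in A$ and $h\notin A$.

Suppose $f$ and $h$ differ at $x$. Let $E$ be the event that all other labels agree with $f$, so that $\Pr(E)=P(f)+P(h)$. Given the other outputs, $z(x)\sim\mathcal N(a,\tau^2)$, where $\tau\ge c\eta$ is deterministic by Lemma A.1(i). Let $q$ be the conditional probability of the label $h(x)$. The facet has surface measure

$$\mathbb E\big[1_E\,\tau^{-1}\varphi(a/\tau)\big]=\tau^{-1}\mathbb E\big[1_E\,\mathcal I(q)\big]\le\frac{P(f)+P(h)}{\tau}\,\mathcal I\!\left(\frac{P(h)}{P(f)+P(h)}\right),$$

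by Jensen's inequality.

For $u\le\frac12$ we have $\mathcal I(u)\le Cu\sqrt{\ln(1/u)}\le C\sqrt n\,u^{1-1/n}$. Since $P(h)\le p_r\le P(f)$, the facet has measure at most $C\sqrt n\,\eta^{-1}p_r^{1-1/n}P(f)^{1/n}$. Each $f$ has $m$ neighbours, and $\sum_{f\in A}P(f)^{1/n}\le r^{1-1/n}$. Therefore

$$F_r(1-F_r)\le\frac{Cm\sqrt n}{\eta}\,(rp_r)^{1-1/n}.$$

Raise this to the power $n/(n-1)\le2$. As $(Cm\sqrt n/\eta)^{1/(n-1)}$ is bounded,

$$rp_r\ge\frac{c\eta\,F_r^2(1-F_r)^2}{m\sqrt n}.$$

Finally, $c\eta/\sqrt n\ge n^{-2}$. ∎

*Proof of (b).* Since $\Pr(J=0)>0$, we can write

$$z(x)=c_0\zeta_0+z'(x), \tag{7}$$

where $c_0>0$ is constant, $\zeta_0\sim\mathcal N(0,1)$, and $z'$ is an independent centred Gaussian process with variances at most $1$. The event $c_0\zeta_0>2\sqrt n\ge\|z'\|_\infty$ shows that $F_r\ge p_1\ge2^{-Cn}$.

By (a) and $p_r\le1/r$, it now suffices to prove $-\ln(1-F_r)\le O(n)+o(1)\ln r$. We use the following consequence of data processing. For any law $P'$ on functions,

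$$P'(A^c)\,\ln\frac1{1-F_r}\le\mathrm{KL}(P'\|P)+\ln2. \tag{8}$$

Let $c_1$ be a small constant.

**Case 1: $\ln r\le c_1\eta m$.** Lemmas A.1(i) and B.2 give $1-F_r\ge c\eta$.

**Case 2: $c_1\eta m<\ln r\le c_1m$.** Let $P'$ be the law of the signs of $\mathcal N(0,\Gamma_{\rm hi})$. By Lemma A.1(i), Lemma B.2 applies with $\theta$ constant, so $P'(A^c)\ge c$. Since $\Gamma_{\rm hi}\preceq\Gamma$, the divergence between the two Gaussians is at most $\Delta$, and hence so is $\mathrm{KL}(P'\|P)$. By (8) and Lemma A.1(ii), $-\ln(1-F_r)\le C(\Delta+1)=o(\eta m)$.

**Case 3: $\ln r>c_1m$.** Let $P'$ be the law of the signs of $\mathcal N(0,\eta^2I)$, which is uniform. Then $P'(A^c)\ge0.01$. By (8) and Lemma A.1(iii), $-\ln(1-F_r)=o(m)$. ∎

*Proof of (c).* The range lies within Case 1, so $1-F_r\ge c\eta$. In (7), the event $c_0\zeta_0\ge3\sqrt{\ln n}$ has probability at least $n^{-C}$. Given this event, each label is $-1$ with probability at most $n^{-4}$. By Markov's inequality, with probability at least $\frac12$ there are at most $m/n^3$ such labels.

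The number of functions with this property is at most $(en^3)^{m/n^3}\le e^{m/n^2}\le r$. Hence $F_r\ge n^{-C}$, and (a) gives the lower bound.

For the upper bound, put $r=\lceil e^u\rceil$. Then $\int_0^{m\ln2} rp_r\,du=\sum_{r\ge2}rp_r\ln\frac r{r-1}\le2$. So the set of $u$ with $rp_r>n^2/m$ has length at most $2m/n^2$. ∎

*Proof of (d).* Lemma B.2 gives entropy at least $c\eta m$. For the upper bound, write $z=z_{\rm lo}+z_{\rm hi}$ as an independent sum, where $z_{\rm hi}$ has covariance $\Gamma_{\rm hi}$. The mutual information between $z$ and $z_{\rm lo}$ is $\Delta$. Writing $H$ for Shannon entropy, we get

$$H(\operatorname{sign}z)\le\Delta+\sum_xH\big(\operatorname{sign}z(x)\mid z_{\rm lo}(x)\big).$$

The variable $z_{\rm lo}(x)$ has variance $1-o(1)$, so its density is bounded. The variable $z_{\rm hi}(x)$ has standard deviation $\tau\le C\eta$. With $H_2$ the binary entropy, each summand is at most $C\int H_2(\Phi(u/\tau))\,du\le C\eta$. Since $\Delta=o(\eta m)$, the claim follows. ∎

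## D Proofs of the simplicity-bias theorems

*Proof of Theorem 5.1.* Assume $P(f)>0$. Write $z(x)=\langle v_x,\zeta\rangle$, where $\zeta$ has the standard Gaussian law $\gamma$ on $\mathbb R^m$. Put $D_0=\mathbb R^m$, and let $u_j$ be the mean of $\gamma$ conditioned on $D_j$. If some $x$ has $f(x)\langle v_x,u_j\rangle\le0$, set $x_{j+1}=x$ and

$$D_{j+1}=D_j\cap\{\zeta:f(x)\langle v_x,\zeta\rangle>0\}.$$

Otherwise stop.

By Grünbaum's inequality, a closed half-space containing the mean of a log-concave probability density has mass at least $1/e$ (Lovász & Vempala, 2007). Hence $P(f)\le\gamma(D_j)\le(1-1/e)^j$, and the process stops at some step $s$.

The set $D_s$ constrains only the component of $\zeta$ in the span of $v_{x_1},\dots,v_{x_s}$, so $u_s$ lies in that span. Therefore $f(x)=\operatorname{sign}\sum_{i\le s}a_i\langle v_{x_i},v_x\rangle$ for some reals $a_i$. The $i$-th term is a function of $\langle x_i,x\rangle$, which takes $n+1$ values. By linear interpolation, it is a constant plus a combination of $n$ ReLUs. Thus $N(f)\le ns$. ∎

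**Lemma D.1.** *Let $z\sim\mathcal N(0,\Lambda)$ on $M$ points, and let $f$ be a labelling. Define $\kappa$ by (3) with $\Lambda$ in place of $\Gamma$, and suppose it is finite.*

*(i) If $\Lambda\succeq\theta^2I$, then $\Pr(\operatorname{sign}z=f)\le2e^{-\theta^2\kappa/18}$.*

*(ii) If all variances are at most $v$, then $\Pr(\operatorname{sign}z=f)\ge\frac12(4M)^{-v\kappa}$.*

*Proof.* Let $\mu$ be optimal and put $\nu=\mu f$, so that $\nu^\top\Lambda\nu=1/\kappa$.

(i) Write $z=z'+\theta\xi$ as in Lemma B.2, and put $Y=\sum_x\mu(x)|z(x)|$. Given $z'$, the mean of $Y$ is at least $\theta\sqrt{2/\pi}>2\theta/3$. As a function of $\xi$, it is Lipschitz with constant $\theta\|\mu\|_2\le\kappa^{-1/2}$. Gaussian concentration gives $\Pr(Y\le\theta/3)\le e^{-\theta^2\kappa/18}$.

Since $\langle\nu,z\rangle\sim\mathcal N(0,1/\kappa)$, the same bound holds for $\Pr(\langle\nu,z\rangle>\theta/3)$. If $\operatorname{sign}z=f$, then $Y=\langle\nu,z\rangle$, so one of these two events occurs.

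(ii) Write $z(x)=\langle v_x,\zeta\rangle$ and put $u=\kappa\sum_x\nu(x)v_x$. Then $\|u\|^2=\kappa$. First-order optimality of $\mu$ gives $f(x)\langle v_x,u\rangle\ge1$ for all $x$.

Let $T=\sqrt{2v\ln(4M)}$. The symmetric set $D=\{\zeta:\max_x|\langle v_x,\zeta\rangle|<T\}$ has measure at least $\frac12$, and every point of $D+Tu$ produces $f$. By symmetry,

$$\gamma(D+Tu)=e^{-T^2\kappa/2}\int_D\cosh\langle Tu,\zeta\rangle\,d\gamma\ge\tfrac12(4M)^{-v\kappa}.\qquad∎$$

*Proof of Theorem 5.2.* Apply Lemma D.1 with $v=1$ and $\theta^2=c\eta^2$, using Lemma A.1(i). This gives $c\eta^2\kappa-1\le k\le1+(n+2)\kappa$. Now use $k\ge1$ and $\kappa\ge1$. ∎

*Proof of Theorem 5.3.* Assume $P(f)>0$. For (a) and (b) we may take $w<\infty$, by Theorem 5.2. Let $\widehat\Gamma$ be the covariance of the output given the hidden layers. For each pair of inputs and $0<\varepsilon\le1$,

$$\Pr\big(|\widehat\Gamma(x,y)-\Gamma(x,y)|>\varepsilon\big)\le Ce^{-cw\varepsilon^2}. \tag{9}$$

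This is the standard induction of Daniely et al. (2016). Each entry of the $2\times2$ covariance at layer $l+1$ is an average of $w$ conditionally independent sub-exponential variables, so Bernstein's inequality applies. Its conditional mean is a Lipschitz function of the covariance at layer $l$, because $g$ is Lipschitz and, on the event of the previous step, the variances lie in $[\sigma_b^2,C]$.

(a) Let $\theta^2=c\eta^2$ be such that $\Gamma\succeq\theta^2I$, and put $M=\lfloor\min\{\kappa,(\theta^2w)^{1/3}\}\rfloor$. If $M=0$, then $w^{1/3}\le n^4$ and the claim follows from $k\ge1$.

Otherwise draw $M$ independent inputs from the optimal $\mu$. Let $\hat\mu$ be their empirical law, and put $\hat\nu=\hat\mu f$. Then $\mathbb E\,\hat\nu^\top\Gamma\hat\nu\le1/\kappa+1/M\le2/M$. Fix a sample with $\hat\nu^\top\Gamma\hat\nu\le2/M$.

Suppose $\widehat\Gamma$ is entrywise within $\theta^2/(2M)$ of $\Gamma$ on the support of $\hat\mu$. On that support, $\widehat\Gamma\succeq\frac12\theta^2I$ and $\hat\nu^\top\widehat\Gamma\hat\nu\le3/M$. By Lemma D.1(i) and (9),

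$$P(f)\le2e^{-\theta^2M/108}+CM^2e^{-cw\theta^4/M^2}\le CM^2e^{-c\theta^2M}.$$

Since $M\le\kappa\le m/\theta^2$, we have $\ln M=O(n)$, and so $\theta^2M\le Cnk$. Hence $\min\{\kappa,w^{1/3}\}\le C\theta^{-8/3}nk\le n^4k$.

(b) By (9), with probability at least $\frac12$ all entries of $\widehat\Gamma$ are within $1/(2\kappa)$ of those of $\Gamma$. Then $\widehat\Gamma$ has variances at most $2$ and inverse squared margin at most $2\kappa$. Apply Lemma D.1(ii).

(c) It suffices to construct a circuit for $f$ of fan-in two and depth $O(\log(nk))$. Unfolding it gives $K_{\rm Bool}(f)\le(nk)^C$, which rearranges to the claim. Multiplication, comparison and iterated addition of integers have circuits of depth logarithmic in the total input length (Wegener, 1987). By (a), one of two cases holds.

**Case 1: $\kappa\le n^4k$.** Apply Lemma E.1 below with $\Theta=\Gamma$ and $z_0=0$, cycling through the inputs. It yields $U\le3\kappa$ inputs $x_i$ with

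$$f(x)\sum_{i\le U}f(x_i)\Gamma(x_i,x)\ge1\quad\text{for all }x.$$

Rounding the $n+1$ values of $\Gamma$ to $O(\log(2\kappa))$ bits preserves the sign. Each term is then read from a table indexed by a Hamming distance, in depth $O(\log n)$. Summing the terms takes depth $O(\log(nk))$.

**Case 2: $w\le(n^4k)^3$.** Let $B=2^{C(n+k)}$. Some parameter exceeds $B$ in absolute value with probability less than $P(f)/2$. Because of the output bias, some $|z(x)|$ is below $1/B$ with probability at most $Cm/B<P(f)/2$. So there are parameters that express $f$ and avoid both events.

On parameters of this size the output is $(nwB)^C$-Lipschitz. Rounding the scaled weights and biases to $O(n+k)$ bits therefore preserves $f$. The rounded network can be evaluated exactly with $O(n+k)$-bit numbers, and each of its $L+1$ layers takes depth $O(\log(nk))$. ∎

## E Proof of the SGD theorem

The first lemma is Novikoff's (1962) perceptron argument. After $U$ updates, at inputs $x_1,\dots,x_U$, the output is $z_0+\Theta a$, where $a=\sum_if(x_i)e_{x_i}$ and $e_x$ is a coordinate vector.

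**Lemma E.1.** *Suppose $\Theta\succeq c_2\Gamma$ with $c_2>0$, and put $R=2+2\|z_0\|_\infty+\max_x\Theta(x,x)$. On any sequence of examples, $a^\top\Theta a\le RU$ and $U\le R\kappa/c_2$.*

*Proof.* An update at $x$ requires $f(x)(\Theta a)(x)<1+\|z_0\|_\infty$. It therefore increases $a^\top\Theta a$ by at most $R$. Also $a/U=\mu f$ for a probability distribution $\mu$, so (3) gives $a^\top\Theta a\ge c_2U^2/\kappa$. ∎

**Lemma E.2.** *The neural tangent kernel satisfies $c\,\Gamma\preceq\Theta\preceq C(n\ln n)\,\Gamma$.*

*Proof.* By the recursion of Jacot et al. (2018), $\Theta$ is a positive multiple of $\Theta_{L+1}(\rho)$. Here $\Theta_1(u)=u$ and

$$\Theta_{l+1}=a_lG_{l+1}+b_l\,g'(G_l)\,\Theta_l$$

for positive constants $a_l,b_l$. All these power series have nonnegative coefficients, which gives the lower bound.

We claim that $\Theta_l(u)\le C(1+u)G_l'(u)$ coefficient by coefficient. Since $G_l'(0)>0$, we have $G_l\le C(1+u)G_l'$ in this sense. The claim then follows by induction from $G_{l+1}'=(1-\beta_l)g'(G_l)G_l'$.

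The matrix with entries $\rho(x,y)-\beta$ is positive semidefinite, so $\beta\rho^{j-1}\preceq\rho^j$ by the Schur product theorem. With Lemma A.1(i), this gives

$$\Theta\preceq C\,\mathbb E[J\rho^J]\preceq Ct\,\Gamma+C\,\mathbb E[J;J>3t]\,I.$$

By (4), $\mathbb E[J;J>3t]\le Ct\eta^2$. Finally, $\eta^2I\preceq C\Gamma$. ∎

*Proof of Theorem 5.4.* Let $\mu$ be optimal in (3), and put $\nu=\mu f$. With probability $1-o(1)$,

$$\|z_0\|_\infty\le2\sqrt n\qquad\text{and}\qquad\langle\nu,z_0\rangle\le\sqrt{n/\kappa}.$$

On this event, Lemmas E.1 and E.2 and Theorem 5.2 give $U\le C\sqrt n\,\kappa\le Cn^2(\ln n)^{3/2}k$. This proves the upper bound.

Every input recurs after the last update, so the final output has $f(x)z(x)\ge1$ for all $x$. In particular it expresses $f$. Averaging this inequality over $\mu$ and using Cauchy–Schwarz,

$$1\le\langle\nu,z_0\rangle+\sqrt{\nu^\top\Theta\nu}\,\sqrt{a^\top\Theta a}\le\sqrt{\frac n\kappa}+\sqrt{\frac{Cn^{3/2}(\ln n)\,U}{\kappa}}.$$

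Thus $\kappa\le Cn^{3/2}(\ln n)(U+1)$, and $k\le(n+3)\kappa\le n^3(U+1)$.

For independent examples, the test error of an iterate is the probability that it misclassifies the next example. Each misclassification causes an update. The expected test errors of the first $M$ iterates therefore sum to at most

$$\mathbb EU\le C\big(1+\mathbb E\|z_0\|_\infty\big)\kappa\le n^3k.$$

Dividing by $M$ completes the proof. ∎
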